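# How Often Must a Potential Be Updated in Prediction with Expert Advice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon prediction with $N$ experts and ask how much of the time dependence in the potentials of Kobzar, Kohn and Wang can be removed. Suppose that over $T$ rounds the player uses at most $k$ potentials, or other rules mapping cumulative losses to distributions, each for a period announced when it is adopted. If $k=o(\sqrt T)$, we prove that updating gains nothing at leading order: the optimal regret is $(1+o(1))\sqrt{2D_NT}$, that of the best time-independent potential. If $k/\sqrt T\to\infty$, the minimax constant is attainable. The two constants differ for every $N\ge2$. The number $D_N$ is also the least range of a regularizer on the simplex that is 1-strongly convex for the $\ell_1$ norm. We determine it to within $1/6$ for every $N$, and prove that $D_N=\log(N/2)+\frac12-o(1)$ as $N\to\infty$.

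## 1. Introduction

In prediction with expert advice, a *player* repeatedly follows one of $N$ *experts*, while an *adversary* decides how well each expert does. The player's *regret* is its shortfall against the expert who turns out to be best. We use the version in Kobzar, Kohn and Wang (2020), hereafter KKW, written in terms of gains (negated losses).

> *The expert problem.* In each round $t=1,\dots,T$, the player picks a distribution $p_t\in\Delta_N$ and the adversary picks, possibly at random, a gain vector $g_t\in[-1,1]^N$. Both may use the history, and the adversary knows the player's strategy. The regret is $\mathbb E\big[\max_i\sum_t g_{t,i}-\sum_t p_t\cdot g_t\big]$.

Exponential weights guarantees regret $\sqrt{2T\log N}$, which is optimal as $T$ and then $N$ tend to infinity (Cesa-Bianchi and Lugosi, 2006). For fixed $N$, the minimax regret $V_T$ is asymptotic to $C_N\sqrt T$, where $C_N$ is determined by a nonlinear PDE (Drenska and Kohn, 2020). This constant is now known for $N\le5$ (see Section 7).

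Building on Rokhlin (2017), KKW obtain players as gradients of supersolutions of that PDE. Their potentials are of two kinds. Those of the form $\Phi(x)+ct$, treated in their Proposition 4, give a time-independent player and a bound with no error term. Exponential weights is their example. Their heat and max potentials improve on exponential weights for small $N$, but the resulting players change in every round.

This raises two questions. How good can a potential of the first kind be? How often must a potential change in order to do better? We answer both for a class of players much larger than the gradient players.

> *A $k$-epoch player* divides the game into at most $k$ consecutive *epochs*. At the start of each, it uses the history to announce the length of the epoch and a *rule* $P:\mathbb R^N\to\Delta_N$. Throughout the epoch it plays $P(y)$, where $y$ is the current vector of the experts' cumulative gains.

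Rules need not be gradients, continuous or symmetric. The distribution $p_t$ may change in every round, since only the rule is frozen. The class includes restarts and learning-rate changes on a schedule, and any KKW player whose time variable is rounded to $k$ values. Let $V_T^k$ be the infimum of the worst-case regret over $k$-epoch players, so that $V_T^T=V_T$. Our main results are the following.

1. For fixed $N$ and $k=o(\sqrt T)$, we have $V_T^k\sim\sqrt{2D_NT}$, where $D_N$ is the constant of the best time-independent potential. For $k/\sqrt T\to\infty$, we have $V_T^k\sim C_N\sqrt T$ (Theorems 1 and 2).
2. An explicit modification of exponential weights gives $D_N\le\log(N/2)+\frac12$. This bound is sharp to within $1/6$ for every $N$, and to within $o(1)$ as $N\to\infty$ (Theorem 3). Consequently $\sqrt{2D_N}>C_N$ for every $N\ge2$ (Corollary 4).
3. For two experts and $\sqrt T\le k\le T^{2/3}$, the excess regret has exact order $T/k$. Thus the minimax constant for two experts is attainable if and only if $k/\sqrt T\to\infty$ (Theorem 5).

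## 2. Notation

Throughout, $N\ge2$ and $1\le k\le T$. We write $s$ for the number of rounds remaining, $\mathbb 1$ for the all-ones vector, $\max x$ for $\max_i x_i$, and $|\cdot|$ for the Euclidean norm. The quadratic form of the Hessian of $\Phi$ is $D^2\Phi[g,g]$. The variables $G,G_1,\dots,G_N$ are independent standard Gaussians, and $c_0=\log2-\frac12$.

The regret vector used by KKW differs from $y$ by a multiple of $\mathbb 1$. The gradients of their potentials are invariant under such shifts, so at any fixed time they are rules in our sense.

A *run* of length $n$ from $y$ plays the same gain vector $g$ for $n$ rounds. A *sweep* is a run followed by its reversal. Against a fixed rule $P$, the player's gain in a sweep telescopes:
$$\sum_{j=0}^{n-1}\big[P(y+jg)-P(y+(j+1)g)\big]\cdot g=\big[P(y)-P(y+ng)\big]\cdot g\le2. \tag{1}$$

## 3. Lower Bounds

Our lower bound is stated in terms of the following class of potentials.

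> *A stationary potential* is a convex differentiable function $\Phi:\mathbb R^N\to\mathbb R$, nondecreasing in each coordinate, such that for all $x,g\in\mathbb R^N$ and $c\in\mathbb R$,
> $$\Phi(x)\ge\max x,\qquad \Phi(x+c\mathbb 1)=\Phi(x)+c,$$
> $$\Phi(x+g)\le\Phi(x)+\nabla\Phi(x)\cdot g+\tfrac12\|g\|_\infty^2. \tag{2}$$
> We define $D_N$ as the infimum of $\Phi(0)$ over all stationary potentials.

For smooth $\Phi$, condition (2) says that $D^2\Phi[g,g]\le1$ on $[-1,1]^N$. Then $\Phi(\eta x)/\eta+\eta s/2$ is an upper-bound potential of the kind in KKW's Proposition 4. Smoothness is no restriction: convolution with a smooth even probability density supported in $[-r,r]^N$ preserves the class and changes $\Phi$ by at most $r$.

By the duality between smoothness and strong convexity (Kakade et al., 2012), $D_N$ is also the infimum of $\max R-\min R$ over continuous functions $R$ on $\Delta_N$ that are 1-strongly convex for $\|\cdot\|_1$.

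**Theorem 1 (Lower bound).** *For every $N$ and $\epsilon>0$ there is a constant $C=C(N,\epsilon)$ such that, for all $T$ and $k$,*
$$V_T^k\ \ge\ \big(\sqrt{2D_N}-\epsilon\big)\sqrt T-Ck .$$

The proof is in Appendix A. In each epoch, the adversary finds the place where alternating $g$ and $-g$ costs the player the most, say $\rho$ per round. Going there and back takes $O(\sqrt T)$ rounds and, by (1), gives the player only $O(1)$. The same number $\rho$ bounds the player's profit from a long run: a mean-zero run of variance $v$ gives it at most $\rho v$ in expectation.

An epoch of length $h\gg\sqrt T$ therefore lets the adversary make, almost for free, a martingale move whose *expected* quadratic variation is about $h$. The horizon then constrains the adversary only in expectation, and $\sqrt{2D_NT}$ is the value of this relaxed problem.

## 4. Upper Bounds

Theorem 1 is sharp both in its constant and in the scale of $k$.

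**Theorem 2 (Upper bound).** *For all $N$, $T$ and $k$,*
$$V_T^k\le\sqrt{2D_NT}\qquad\text{and}\qquad V_T^k\le V_T+\big(1+2\sqrt{\log N}\big)\,(T^2/k)^{1/3}.$$

The first bound is the usual potential argument. For the second, we average the minimax players for a range of horizons, which makes the strategy vary slowly in time, and then freeze it on each epoch (Appendix B). Together, the two theorems give, for every fixed $N$,
$$\lim_{T\to\infty}\frac{V_T^k}{\sqrt T}=\begin{cases}\sqrt{2D_N}&\text{if }k/\sqrt T\to0,\\ C_N&\text{if }k/\sqrt T\to\infty.\end{cases}$$

## 5. Stationary Potentials

We now estimate $D_N$. The exponential weights potential $\log\sum_ie^{x_i}$ gives $D_N\le\log N$, but it has slack in (2) when one expert carries more than half of the weight. To use this slack, let
$$f(u)=\begin{cases}\log(1+e^u)&u\le0,\\ \log2+u/2+u^2/8&0\le u\le2,\\ u+c_0&u\ge2.\end{cases} \tag{3}$$
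Given $x$, choose a largest coordinate $x_i$, put $\Lambda=\log\sum_{j\ne i}e^{x_j}$ and $u=x_i-\Lambda$, and define
$$\Psi(x)=\Lambda+f(u)-c_0. \tag{4}$$

> *The modified exponential weights player* sets $x=\eta y$. If $u\le0$, it follows each expert $j$ with probability proportional to $e^{x_j}$. If $u>0$, it follows the leader with probability $\min\{1,\frac12+\frac u4\}$ and divides the rest in proportion to $e^{x_j}$.

Appendix C shows that $\Psi$ is a stationary potential with $\Psi(0)=\log(N/2)+\frac12$. With the best $\eta$, this player therefore has regret at most $\sqrt{T(2\log(N/2)+1)}$ for every $T$. The next theorem shows that little further improvement is possible.

**Theorem 3 (The best stationary potential).** *For every $N\ge2$,*
$$\log\frac N2+\frac13+\frac1{6N}\ \le\ D_N\ \le\ \log\frac N2+\frac12 .$$
*As $N\to\infty$,*
$$D_N=\log\frac N2+\frac12-O\big((\log N)^{-1/12}\big).$$

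The lower bound for every $N$ comes from a subsolution on the simplex (Appendix D). The asymptotic lower bound comes from an adversary that interpolates between KKW's randomized and max adversaries (Appendix E). It moves the experts independently until one of them stands out. It then moves the others increasingly against that expert, until the expert either wins or falls back. For large $N$, such candidates appear one at a time, and the problem reduces to a one-dimensional equation solved by $f$.

Theorem 3 separates the two regimes of Section 4. The proof is in Appendix F.

**Corollary 4 (The price of rare updates).** *For every $N\ge2$, we have $2D_N-C_N^2\ge\frac23-\frac2\pi>0$. As $N\to\infty$, we have $2D_N-C_N^2=\log\log N+O(1)$.*

**Example (Two and three experts).** Here $D_2=\frac12$ and $D_3=\frac89$ (Appendix C). With $o(\sqrt T)$ epochs, the optimal regrets are thus asymptotic to $\sqrt T$ and $\frac43\sqrt T$. KKW's max player attains $\sqrt{2T/\pi}$ and $\frac43\sqrt{2T/\pi}$ at leading order. In both cases, rare updating costs exactly the factor $\sqrt{\pi/2}\approx1.253$.

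## 6. Two Experts

For two experts we can also treat $k$ of order $\sqrt T$ and larger. The adversary uses the gains $\pm(1,-1)$, which we call steps $\pm1$, and *idles* by playing the zero vector. KKW's lower bounds use balanced rounds, in which the player's choice does not affect its expected gain. Against a frozen rule, a block of rounds can have this property even though its individual rounds do not.

> *The balanced block* with parameter $n$ lasts $2n+2$ rounds. With probability $\frac2{n+2}$, make $n$ steps $+1$ and then idle. Otherwise, draw $J$ uniformly from $\{0,\dots,n-1\}$, make positive sweeps of lengths $J$ and $n-1-J$, and finish with the steps $-1,+1,-1,-1$.

Let $\beta(j)$ be the player's gain from a step $+1$ taken at offset $j$ from the start of the block, and let $\Sigma=\sum_{j=0}^{n-1}\beta(j)$. The first branch gives the player $\Sigma$. In the second, the sweeps give $2\beta(0)-2\Sigma/n$ on average by (1), and the last four steps give $-2\beta(0)$. The player's expected gain is therefore zero for every rule.

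The displacement is $n$ or $-2$. It has mean zero, variance $2n$ and third moment $2n(n-2)$. So the block has nearly the variance of a random walk of the same duration, together with a skewness that the adversary can orient in its favor. Appendix G turns this into the following result.

**Theorem 5 (Two experts).** *Let $N=2$. There are absolute constants $0<c<C$ such that, for all large $T$ and all $\sqrt T\le k\le T^{2/3}$,*
$$c\,\frac Tk\ \le\ V_T^k-\sqrt{\frac{2T}\pi}\ \le\ C\,\frac Tk .$$

## 7. Related Work

We first discuss lower bounds for restricted players, and then earlier estimates of the constants.

### 7.1 Lower Bounds for Restricted Players

The closest predecessor of Theorem 1 is Gravin, Peres and Sivan (2017). They combine loops and straight runs to show that, for even $N$, the classical bound is tight for exponential weights with a constant or decreasing learning rate. We borrow these two moves. Their analysis uses the formula for the player, whereas Theorem 1 applies to arbitrary rules and identifies the number of updates at which the obstruction disappears.

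The description of the least potential by martingales (Lemma 6) is an instance of Burkholder's method; see Srebro, Sridharan and Tewari (2011) and Foster, Rakhlin and Sridharan (2018). In this line of work, Gatmiry, Schneider and Jegelka (2024) show that a fixed regularizer is optimal up to a universal factor for symmetric online linear optimization. For experts, our results show that the best fixed regularizer misses the minimax constant, but is optimal at leading order among all players with $o(\sqrt T)$ epochs.

### 7.2 Relationship to Existing Bounds

Samakhoana and Grimmer (2025) study $D_N$ as the error of the best smoothing of the max function. They give an elementary lower bound of about $0.8145\log N$ for large $N$, show that log-sum-exp is not exactly optimal, and find optimal smoothings in small dimensions. We claim no novelty for the values $D_2$ and $D_3$.

The classical randomized adversary gives
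$$D_N\ge\tfrac12(\mathbb E\max_iG_i)^2=\log N-\tfrac12\log\log N+O(1).$$
By Corollary 4, no lower bound on the unrestricted minimax regret can remove the $\log\log N$ term. To our knowledge, Theorem 3 is the first estimate of $D_N$ with bounded additive error, and the first to identify its constant term.

The slack used in (4) is the one behind the refinement of Pinsker's inequality by Ordentlich and Weinberger (2005). The alternation of search and confirmation in Appendix E resembles feedback coding (Burnashev, 1976).

The table compares coefficients of $\sqrt T$. The minimax values for four and five experts are due to Bayraktar, Ekren and Zhang (2020) and Calder and Drenska (2026), rescaled to our gains.

| $N$ | Minimax, $C_N$ | $o(\sqrt T)$ epochs, $\sqrt{2D_N}$ | Exponential weights bound |
|---|---|---|---|
| 2 | 0.798 | 1 | 1.177 |
| 3 | 1.064 | 4/3 | 1.482 |
| 4 | 1.253 | between 1.461 and 1.545 | 1.665 |
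| 5 | 1.384 | between 1.601 and 1.684 | 1.794 |

## 8. Conclusions

Time-independent potentials can lower the term $\log N$ in the exponential weights bound by $\log2-\frac12$, and asymptotically by no more. For fixed $N$, beating the best of them at leading order requires $\Omega(\sqrt T)$ updates, and any larger order of updates suffices for the minimax constant.

Our lower bounds do not cover players who end an epoch without notice, or whose rule reads their own cumulative gain. We have not found the limit of $V_T^k/\sqrt T$ when $k/\sqrt T$ tends to a positive constant, and we have not optimized the exponent $1/12$.

## References

- E. Bayraktar, I. Ekren and X. Zhang. Finite-time 4-expert prediction problem. *Comm. Partial Differential Equations* 45, 2020.
- M. V. Burnashev. Data transmission over a discrete channel with feedback: random transmission time. *Problems Inform. Transmission* 12, 1976.
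- J. Calder and N. Drenska. The finite-horizon five-expert prediction problem. arXiv:2609.38035, 2026.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- N. Drenska and R. V. Kohn. Prediction with expert advice: a PDE perspective. *J. Nonlinear Sci.* 30, 2020.
- D. Foster, A. Rakhlin and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. COLT, 2018.
- K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
- N. Gravin, Y. Peres and B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. ICALP, 2017.
- S. Kakade, S. Shalev-Shwartz and A. Tewari. Regularization techniques for learning with matrices. *JMLR* 13, 2012.
- V. A. Kobzar, R. V. Kohn and Z. Wang. New potential-based bounds for prediction with expert advice. COLT, 2020. arXiv:1911.01641.
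- T. L. Lai and H. Robbins. Maximally dependent random variables. *PNAS* 73, 1976.
- E. Ordentlich and M. Weinberger. A distribution dependent refinement of Pinsker's inequality. *IEEE Trans. Inform. Theory* 51, 2005.
- D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
- D. Rokhlin. PDE approach to the problem of online prediction with expert advice: a construction of potential-based strategies. arXiv preprint, 2017.
- T. Samakhoana and B. Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.
- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

## Appendix A. Proof of Theorem 1

We first express $D_N$ through finite martingales. We then show how to advance such a martingale during one epoch, and finally combine the epochs. We may assume $\epsilon<\sqrt{2D_N}$; note that $D_N>0$ by Appendix D.

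### A.1 Martingale Trees

A *tree* is a finite rooted binary tree in which each internal node $\nu$ carries a number $a_\nu>0$ and a vector $g_\nu\in[-1,1]^N$. Descend from the root by fair coin flips, adding $\pm a_\nu g_\nu$ on moving to the child $\nu\pm$. Let $Y$ be the total displacement and $Q$ the sum of the $a_\nu^2$ along the path.

**Lemma 6.** *There is a tree with $\mathbb EQ=1$ and $\mathbb E\max Y\ge\sqrt{2D_N}-\epsilon$.*

*Proof.* Let $\Phi_*(x)=\sup\mathbb E[\max(x+Y)-Q/2]$, where the supremum is over all trees, including the one-node tree. Then $\Phi_*\ge\max$. Applying (2) to log-sum-exp at each node shows that $\Phi_*$ is finite. It is convex and nondecreasing, and $\Phi_*(x+c\mathbb 1)=\Phi_*(x)+c$.

Attaching two trees to a new root gives
$$\Phi_*(x+ag)+\Phi_*(x-ag)-2\Phi_*(x)\le a^2\qquad(a>0,\ g\in[-1,1]^N).$$
Hence the mollifications of $\Phi_*$ are stationary potentials, and $\Phi_*(0)\ge D_N$. For $0<D'<D_N$, some nontrivial tree therefore satisfies
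$$\mathbb E\max Y\ge D'+\mathbb EQ/2\ge\sqrt{2D'\,\mathbb EQ}.$$
Take $D'$ close to $D_N$ and divide every $a_\nu$ by $\sqrt{\mathbb EQ}$. ∎

Fix this tree, and let $d$ be its depth. Let $B=6b\sqrt T$, where $b\ge1$ is a constant depending only on the tree and chosen below. Since $V_T^k\ge0$, by enlarging $C$ we may assume that $kB\le T/2$ and that $T$ is large. Replace each $a_\nu$ by the integer $n_\nu=\lfloor a_\nu\sqrt{T-kB}\rfloor$. Then
$$\tfrac12a_\nu\sqrt T\le n_\nu\le a_\nu\sqrt T. \tag{5}$$

In the rescaled tree, let $y_\nu$ be the position at node $\nu$. Conditionally on reaching $\nu$, let $m_\nu$ be the expected sum of the squared step sizes still to come, and let $e_\nu$ be the expected maximum coordinate of the final position.

The *segment* of an internal node $\nu$ consists of the *states* $(\nu,j)$, for integers $|j|\le n_\nu$, located at $y_\nu+jg_\nu$. We identify $(\nu,0)$ with $\nu$, and $(\nu,\pm n_\nu)$ with $\nu\pm$. Every state other than a leaf is uniquely of the form $(\nu,j)$ with $|j|<n_\nu$. The segments *ahead* of it are those of $\nu$ and its descendants. With $w_\pm=\frac12(1\pm j/n_\nu)$, put
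$$m(\nu,j)=n_\nu^2-j^2+w_+m_{\nu+}+w_-m_{\nu-},\qquad e(\nu,j)=w_+e_{\nu+}+w_-e_{\nu-}.$$
These definitions respect the identifications, and $m$ is positive except at leaves, where it vanishes.

By (5), we can choose $b$, depending only on the original tree, so that:

- $m$ changes by at most $b\sqrt T$ between adjacent states;
- the segments met along any root-to-leaf path have total length at most $b\sqrt T$.

### A.2 One Epoch

**Lemma 7.** *Suppose that an epoch of length $h$ starts in state $\sigma$, and that $\ell\ge0$ satisfies $m(\sigma)\le\ell+(h-B)_+$. Whatever the rule, the adversary can end the epoch in a random state $\sigma'$ with $m(\sigma')\le\ell$ and $\mathbb Ee(\sigma')=e(\sigma)$, while the player's expected gain is at most $2d$.*

*Proof.* If $m(\sigma)\le\ell$, play zero gains. Otherwise $0<m(\sigma)-\ell\le h-B$. Let $\rho$ be the maximum of $0$ and the numbers
$$\tfrac12\big[P(y+g_\nu)-P(y)\big]\cdot g_\nu,$$
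taken over adjacent positions $y,\ y+g_\nu$ in the segments ahead of $\sigma$. Let $H$ be the least even integer that is at least $m(\sigma)-\ell+b\sqrt T$.

*Step 1: loops.* If $\rho>0$, travel along the segments to a maximizing $y$, alternate $g_\nu$ and $-g_\nu$ for $H$ rounds, and return to $\sigma$ by the same route. The route consists of at most $d$ runs. By (1), the player gains at most $2d-\rho H$. If $\rho=0$, skip this step; the same bound holds.

*Step 2: runs.* Suppose the current state is $(\nu,j)$, with $|j|<n_\nu$ and $m(\nu,j)>\ell$. Let $j-a$ and $j+a'$ be the nearest indices on either side at which $m\le\ell$ or the segment ends. Run to $j+a'$ with probability $a/(a+a')$, and otherwise to $j-a$. Repeat while $m>\ell$.

Each repetition starts in a deeper segment, so there are at most $d$ runs. Since $e$ and $m+j^2$ are affine on a segment, each run preserves $e$ in expectation and lowers $m$ by exactly $aa'$ in expectation.

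For such a run, put $\beta(i)=P(y_\nu+(j+i)g_\nu)\cdot g_\nu$, so that $\beta(i+1)-\beta(i)\le2\rho$. The player's gains in the two branches satisfy
$$\sum_{i=0}^{a'-1}\beta(i)\le a'\beta(0)+\rho a'^2,\qquad-\sum_{i=0}^{a-1}\beta(-i)\le-a\beta(0)+\rho a^2 .$$
Their weighted mean is at most $\rho aa'$. Thus the player's expected gain in Step 2 is at most $\rho\,(m(\sigma)-\mathbb Em(\sigma'))$. The final state $\sigma'$ is adjacent to a state with $m>\ell$, so $m(\sigma')>\ell-b\sqrt T$. The expected gain in Step 2 is therefore at most $\rho H$, and the total is at most $2d$.

The two steps take at most $H+3b\sqrt T\le h-B+4b\sqrt T+2\le h$ rounds. Play zero gains in the rest of the epoch. ∎

### A.3 Combining the Epochs

We maintain the following condition at the start of epoch $i$, when $s$ rounds remain:
$$m(\sigma)\le\big(s-(k-i+1)B\big)_+ .$$
It holds initially because $m(\text{root})\le T-kB$. When the player announces the length $h$, set $\ell=(s-h-(k-i)B)_+$. Then $m(\sigma)\le\ell+(h-B)_+$, and Lemma 7 restores the condition for the next epoch.

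In the last epoch $\ell=0$, so the game ends at a leaf. The regret is at least
$$e(\text{root})-2dk\ \ge\ \big(\sqrt{2D_N}-\epsilon\big)\sqrt{T-kB}-d-2dk,$$
where the term $d$ accounts for rounding. Since $\sqrt{T-kB}\ge\sqrt T-6bk$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2

Let $\Phi$ be a stationary potential. Its gradient lies in $\Delta_N$. For $p=\nabla\Phi(\eta y)$, inequality (2) gives
$$\eta^{-1}\Phi(\eta(y+g))-p\cdot g\le\eta^{-1}\Phi(\eta y)+\eta/2 .$$
The regret of this one-epoch player is at most $\Phi(0)/\eta+\eta T/2$. Optimizing over $\eta$ and $\Phi$ proves the first bound.

For the second, define the value function by $v(y,0)=\max y$ and
$$v(y,s)=\min_p\max_g\,[v(y+g,s-1)-p\cdot g],$$
and let $p^*(y,s)$ be a minimizer. Then $V_T=v(0,T)$. Taking $g=0$ shows that $v$ is nondecreasing in $s$.

For an integer $L\ge1$, let $\bar v(y,s)$ and $\bar p(y,s)$ be the averages of $v(y,s+l)$ and $p^*(y,s+l)$ over $0\le l<L$. Then
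$$\bar v(y+g,s-1)-\bar p(y,s)\cdot g\le\bar v(y,s),\qquad\bar v(y,0)\ge\max y .$$
So on every gain sequence, $\bar p$ has regret at most $V_{T+L}$. Restarting after $T$ rounds shows that $V_{T+L}\le V_T+\sqrt{2L\log N}$.

By construction, $\|\bar p(y,s)-\bar p(y,s-1)\|_1\le2/L$ for $s\ge2$. Use epochs of length at most $\lceil T/k\rceil$, and freeze the argument $s$ at the start of each. In an epoch of length $h$, this changes the player's gain by at most $\sum_{j<h}2j/L=h(h-1)/L$. Since $h-1\le T/k$,
$$V_T^k\le V_T+\sqrt{2L\log N}+\frac{T^2}{kL}.$$
Take $L=\lceil(T^2/k)^{2/3}\rceil\le2(T^2/k)^{2/3}$. ∎

## Appendix C. Stationary Potentials: Upper Bound

### C.1 The Potential $\Psi$

Where $u\le0$, we have $\Psi(x)=\log\sum_je^{x_j}-c_0$. This region contains the origin and all points with a tie for the lead. Since $f$ is $C^1$ with Lipschitz derivative, $\Psi$ is well defined and has a locally Lipschitz gradient.

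The function $\Psi$ is nondecreasing because $0\le f'\le1$, and clearly $\Psi(x+c\mathbb 1)=\Psi(x)+c$. The difference $f(u)-u$ decreases to $c_0$, so $\Psi\ge\max$.

Convexity and (2) follow once we show that $0\le D^2\Psi[g,g]\le1$ almost everywhere, for $g\in[-1,1]^N$. For $u<0$, this quantity is the variance of $g$ under the exponential weights, which lies in $[0,1]$. For $u>2$ it is zero. For $0<u<2$, let $\pi_j=e^{x_j-\Lambda}$ for $j\ne i$, and let $\bar g=\sum_{j\ne i}\pi_jg_j$. Then
$$D^2\Psi[g,g]=f''(u)(g_i-\bar g)^2+(1-f'(u))\operatorname{Var}_\pi(g).$$
This is nonnegative and at most
$$\tfrac14(1+|\bar g|)^2+\tfrac12(1-\bar g^2)=1-\tfrac14(1-|\bar g|)^2\le1 .$$
Hence $D_N\le\Psi(0)=\log N-c_0$. ∎

### C.2 Two and Three Experts

Apply (2) at $x=0$ to the vector with one coordinate $a$ and all others $-a$, and average over the choice of that coordinate. This gives $\Phi(0)\ge2a(1-1/N)-a^2/2$. Optimizing over $a$ yields $D_N\ge2(1-1/N)^2$.

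For $N\in\{2,3\}$, every $v$ with $\sum_iv_i=0$ satisfies $\|v\|_1^2\le4(1-1/N)|v|^2$. So $2(1-1/N)|p|^2$ is 1-strongly convex for $\|\cdot\|_1$ on $\Delta_N$, and its range is $2(1-1/N)^2$. Thus $D_2=\frac12$ and $D_3=\frac89$.

## Appendix D. Stationary Potentials: Lower Bound for Every $N$

Define
$$r(z)=\begin{cases}z\log z&0\le z\le\frac12,\\-(1-z)\log(1-z)+2(z-\frac12)^2-\log2&\frac12\le z\le1.\end{cases}$$
This function is continuous on $[0,1]$ and $C^2$ on $(0,1)$. Its second derivative is $1/z$ on the first piece and $4-1/(1-z)$ on the second. Since $r(1)=-c_0$, the function
$$S(p)=\sum_ir(p_i)+c_0+\tfrac16(1-|p|^2)$$
vanishes at the vertices of $\Delta_N$.

**Lemma 8.** *If $p\in\Delta_N$ is not a vertex, there is a vector $v$, supported on the support of $p$, with $\sum_iv_i=0$, $\|v\|_1=2$ and $D^2S(p)[v,v]\le4$.*

*Proof.* We split the support into two sets $A$ and $A'$ of masses $a\ge\frac12$ and $1-a$. We then take $v_i=p_i/a$ on $A$ and $v_i=-p_i/(1-a)$ on $A'$.

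If some $p_i\ge\frac12$, take $A=\{i\}$. Then $\sum_jr''(p_j)v_j^2=4$, and the remaining term $-|v|^2/3$ is negative.

Otherwise, assign the weights in decreasing order, each to the currently lighter set. Let $A$ be the heavier set at the end, and let $z$ be the last weight it received. Just before that assignment, $A'$ had mass at least $a-z$, made up of weights at least $z$. Hence $1-a\ge a-z$, that is, $z\ge2a-1$.

Since $z<\frac12\le a$, the set $A$ contains an earlier weight, so $z\le a/2$. It follows that $a\le\frac23$, and that
$$\sum_Ap_i^2\ge za\ge(2a-1)a,\qquad\sum_{A'}p_i^2\ge z(a-z)\ge(2a-1)a/2 .$$
Here $\sum_ir''(p_i)v_i^2=1/(a(1-a))$. Therefore
$$D^2S[v,v]-4\le\frac{(2a-1)^2}{a(1-a)}-\frac{2a-1}3\Big(\frac1a+\frac a{2(1-a)^2}\Big)=-\frac{(2a-1)(2-3a)(4-5a)}{6a(1-a)^2}\le0 .\qquad∎$$

Now let $\Phi$ be a stationary potential, and put $R(p)=\sup_x[p\cdot x-\Phi(x)]$. On $\Delta_N$ we have $-\Phi(0)\le R\le0$. As a finite closed convex function on a polytope, $R$ is continuous there.

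Test $R(p\pm v)$ at the points $x\pm g$, with $g=\|v\|_1\operatorname{sign}(v)$. Using (2) and taking the supremum over $x$ gives
$$R(p+v)+R(p-v)-2R(p)\ge\|v\|_1^2 .$$

Fix $\theta\in(0,1)$. At any point that is not a vertex, $R-\theta S$ has positive second differences for small steps in the direction given by Lemma 8. Its maximum is therefore attained at a vertex, and so $R\le\theta S$. Let $\theta\to1$ and evaluate at the uniform distribution:
$$\Phi(0)\ge-S(\mathbb 1/N)=\log\frac N2+\frac13+\frac1{6N}.\qquad∎$$

## Appendix E. Stationary Potentials: Asymptotic Lower Bound

Let $\Phi$ be a smooth stationary potential. Suppose that $X$ is a continuous martingale started at $0$, whose covariance rate is always an average of matrices $gg^\top$ with $g\in\{\pm1\}^N$. For any stopping time $\tau$ of finite mean, Itô's formula gives
$$\Phi(0)\ge\mathbb E[\max X_\tau-\tau/2]. \tag{6}$$
We construct $X$ and $\tau$ that make the right side nearly $\log N-c_0$. Let $N$ be large, and set
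$$L=\log N,\quad\varepsilon=L^{-1/5},\quad\delta=L^{-1/12},\quad n=\Big\lfloor\frac{1-\delta}\varepsilon\Big\rfloor,\quad K=2\log\frac1\varepsilon,\quad\gamma=\log(\varepsilon N).$$

### E.1 The Martingale

Let $W,W_1,\dots,W_N$ be independent Brownian motions. For an adapted control $\mu_t\in[0,1]$, specified below, put
$$A_t=\int_0^t(1-\mu^2)\,dt',\qquad M_{i,t}=\int_0^t\sqrt{1-\mu^2}\,dW_i,\qquad b_t=L+\frac{A_t}2-\int_0^t\mu\,dW .$$

At any time, at most one expert is *on trial*. That expert moves by $dX_i=dW$, and every other expert moves by $dX_j=dM_j-\mu\,dW$. The covariance has the required form. Indeed, give the expert on trial a fair sign $\xi$, and give the others conditionally independent signs of mean $-\mu\xi$.

Expert $i$ *emerges* when $M_i-A/2$ first reaches $\gamma$. An expert that has never been on trial satisfies
$$X_i-b=M_i-A/2-L, \tag{7}$$
so $X_i-b=\log\varepsilon$ when it emerges.

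While no trial is in progress, take $\mu=0$. For $j<n$, the $j$th expert to emerge is put on trial at once. If this is expert $i$, set
$$m=n-j,\qquad u=X_i-b-\log(\varepsilon m),\qquad\mu=\min\{1,e^u\}.$$
Then $u$ starts at $-\log m\in(-K,0]$ and solves an autonomous equation with Lipschitz coefficients:
$$du=(1+\mu)\,dW-\tfrac12(1-\mu^2)\,dt. \tag{8}$$
If $u$ reaches $-K$, the expert is *dismissed* and the trial ends.

Let $\tau$ be the first time at which one of the following happens:

- (a) a trial reaches $u=2$, or the $n$th expert emerges while no trial is in progress;
- (b) an expert emerges during another expert's trial;
- (c) $A$ reaches $4L$.

At most $4L$ units of time pass outside trials. Each of the fewer than $n$ trials has finite expected length, because (8) is nondegenerate on a bounded interval. Thus $\mathbb E\tau<\infty$.

### E.2 The Value of the Trials

Let $m$ denote $n$ minus the number of trials begun so far. Define
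$$Z=\begin{cases}\log(\varepsilon m)-c_0&\text{outside trials},\\ \log(\varepsilon m)-c_0+f(u)&\text{during a trial}.\end{cases}$$
We always have $Z\le2$. The process $Z$ does not jump when a trial begins, since $f(-\log m)=\log\frac{m+1}m$. At a dismissal it drops by $f(-K)\le\varepsilon^2$.

The function $f$ is $C^2$ on $(-\infty,2)$, and there
$$(1+\mu)^2f''-(1-\mu^2)f'=\mu^2. \tag{9}$$
For $u\le0$, this follows from $f'=\mu/(1+\mu)$ and $f''=\mu/(1+\mu)^2$. For $0\le u<2$, it follows from $\mu=1$ and $f''=\frac14$.

By (8) and (9), $Z$ has drift $\mu^2/2$, while $b_t-t/2$ has drift $-\mu^2/2$. So $b+Z-t/2$ is a martingale with bounded integrands, apart from the drops at dismissals. Optional stopping gives
$$\mathbb E[b_\tau+Z_\tau-\tau/2]\ge L+\log(\varepsilon n)-c_0-n\varepsilon^2=L-c_0-O(\delta). \tag{10}$$

It remains to bound the mean of the deficit $\mathcal E=b_\tau+Z_\tau-\max X_\tau$. In case (a), $\mathcal E\le0$. Indeed, if $u=2$, then $Z=X_i-b$ because $f(2)=2+c_0$. At the $n$th emergence, $Z=\log\varepsilon-c_0\le X_i-b$.

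### E.3 Emergence Times

Extend the control by $\mu=0$ after $\tau$. The $M_i$ are orthogonal continuous martingales with the common bracket $A$, and $A_\infty=\infty$. By Knight's theorem (Revuz and Yor, 1999, Chapter V), such martingales can be written as $M_{i,t}=B_i(A_t)$ with $B_1,\dots,B_N$ independent Brownian motions.

Measured on the clock $A$, the emergence times $\theta_i=\inf\{a:B_i(a)-a/2=\gamma\}$ are therefore independent. By the first-passage formula for Brownian motion with drift, $\mathbb P(\theta_i<\infty)=e^{-\gamma}=1/(\varepsilon N)$. Given that it is finite, $\theta_i$ has the inverse Gaussian density
$$\frac\gamma{\sqrt{2\pi a^3}}\exp\Big(-\frac{(\gamma-a/2)^2}{2a}\Big),$$
with mean $2\gamma$ and variance $8\gamma$.

This density is at most $\gamma^{-1/2}$. For $a\ge\gamma$ the bound is immediate. For $a\le\gamma$ the density is at most $\gamma a^{-3/2}e^{-\gamma^2/(8a)}$, which is increasing on $(0,\gamma]$ once $\gamma\ge12$.

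### E.4 Error Terms

*Case (b).* By (7), applied to the newly emerged expert, $\mathcal E\le2+\log(1/\varepsilon)=O(\log L)$.

During a trial, $u+A/2$ is a martingale and $u\in[-K,2]$. From any starting point, the expected increase of $A$ before $u$ exits this interval is thus at most $2(K+2)$. By Markov's inequality and the strong Markov property, the increase exceeds
$$\Gamma=4(K+2)\lceil\log_2L\rceil=O(\log^2L)$$
with probability at most $1/L$.

Case (b) requires either such a long trial, or two finite times $\theta_i$ within $\Gamma$ of each other. Its probability is at most
$$\frac nL+\binom N2\frac1{(\varepsilon N)^2}\cdot\frac{2\Gamma}{\sqrt\gamma}=O(L^{-1/10}\log^2L).$$
Its contribution to $\mathbb E\mathcal E$ is at most $O(L^{-1/10}\log^3L)=O(\delta)$.

*Case (c), without (a) or (b).* Fewer than $n$ of the $\theta_i$ are at most $4L$. Since $\gamma\le L$, Chebyshev's inequality gives $\mathbb P(\theta_i>4L\mid\theta_i<\infty)\le2/L$. The number of indices with $\theta_i\le4L$ is therefore binomial, with mean between $(1-\delta/2)/\varepsilon$ and $1/\varepsilon$. By the Chernoff bound, this case has probability at most
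$$\exp\big(-\delta^2/(8\varepsilon)\big)=\exp(-L^{1/30}/8).$$

Some expert has never been on trial, so (7) gives $\mathcal E\le2+3L+\max_i|B_i(4L)|$. The right side has second moment $O(L^2)$. By the Cauchy–Schwarz inequality, this case contributes at most $O(L)\exp(-L^{1/30}/16)=O(\delta)$.

Combining these estimates with (6) and (10) gives $D_N\ge\log N-c_0-O(\delta)$. Together with Appendices C and D, this proves Theorem 3. ∎

## Appendix F. Proof of Corollary 4

We need an upper bound on $C_N$. We use a potential version of the bound of Lai and Robbins (1976) for the maximum of dependent Gaussians. Let $F(x,s)=\mathbb E(x+\sqrt sG)_+$ and
$$w(y,s)=\min_{a\in\mathbb R}\Big[a+\sum_iF(y_i-a,s)\Big]\ \ge\ \max y .$$
At the minimizing $a$, the numbers $p_i=F_x(y_i-a,s)$ form a distribution, which the player uses.

We have $F_s=\frac12F_{xx}\ge0$, $F_{xxx}=O(1/s)$ and $F_{ss}=O(s^{-3/2})$. So for $|g_i|\le1$ and $s\ge2$, Taylor's theorem gives
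$$F(x+g_i,s-1)\le F(x,s)+F_x(x,s)g_i+O(1/s).$$
Keeping the same $a$ yields $w(y+g,s-1)-p\cdot g\le w(y,s)+O(N/s)$. The last round adds at most $2$ to the regret. On every gain sequence, the regret is therefore at most
$$w(0,1)\sqrt T+O(N\log T). \tag{11}$$

Let $q(z)=\mathbb P(G>z)$ and $H(z)=-q'(z)/q(z)$. The minimizer for $w(0,1)$ is the point $z\ge0$ with $q(z)=1/N$, and $w(0,1)=H(z)$. Since $1-H'(z)=\operatorname{Var}(G\mid G>z)>0$, the function $H^2+2\log q$ has derivative $2H(H'-1)<0$. Comparing with $z=0$ gives
$$C_N^2\le H(z)^2\le2\log(N/2)+2/\pi .$$
With Theorem 3, this proves the first claim.

For large $N$, we have $H(z)=z+O(1/z)$ and $\log N=z^2/2+\log H(z)+O(1)$. Hence $H(z)^2=2\log N-\log\log N+O(1)$. The classical lower bound $C_N\ge\mathbb E\max_iG_i$ has the same expansion after squaring. The second claim now follows from Theorem 3. ∎

## Appendix G. Proof of Theorem 5

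Let $z=(y_1-y_2)/2$. In this appendix, $c$ and $C$ denote positive absolute constants that may change from line to line.

### G.1 Upper Bound

For $N=2$, the player of Appendix F has $p_1=\mathbb P(G\le z/\sqrt s)$, so $|\partial_sp_1|\le C/s$. By (11), its regret is at most $\sqrt{2T/\pi}+O(\log T)$.

For $1\le j\le k$, let one epoch consist of the rounds with $T(j-1)^2/k^2<s\le Tj^2/k^2$, and freeze $s$ at $Tj^2/k^2$. In each of these rounds, the distribution changes in $\ell_1$ by at most $C/j\le C\sqrt T/(k\sqrt s)$. Summing over $s$ bounds the additional regret by $CT/k$, which also absorbs the term $O(\log T)$.

### G.2 Lower Bound

Let $n=\lfloor\eta T/k\rfloor$ for a small absolute constant $\eta\in(0,1)$. For large $T$ we have $6\le n\le\eta\sqrt T$.

Cover the first half of the game by consecutive *slots* of $2n+2$ rounds. Call a slot *clean* if it lies within one epoch. This is known when the slot begins, and fewer than $k$ slots are not clean. The adversary plays as follows:

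- In a clean slot, it plays the balanced block, reflected if necessary so that the long run starts toward $z=0$.
- In any other slot, it makes $2n$ independent fair steps and idles twice.
- After the last slot, it makes independent fair steps.

The player's expected gain is zero, so the regret is the final value of $\mathbb E|z|$.

Given the past, the displacement $\xi$ in any slot satisfies
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=2n,\qquad z\,\mathbb E\xi^3\le0,\qquad\mathbb E\xi^4\le2n^3 .$$
After $i$ slots, therefore, $\mathbb Ez^2=2ni$ and $\mathbb Ez^4\le3(2ni)^2+2n^3i\le4T^2$. Call a slot *central* if between $T/4$ and $T/2$ rounds precede it. At the start of a central slot, $T/5\le\mathbb Ez^2\le T$. The Paley–Zygmund and Markov inequalities then give
$$\mathbb P\big(T/10\le z^2\le800T\big)\ge\tfrac1{400}-\tfrac1{800}. \tag{12}$$

Now use the heat potential $\varphi(z,s)=\mathbb E|z+\sqrt sG|$. It satisfies
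$$2\varphi_s=\varphi_{zz}=\sqrt{2/(\pi s)}\,e^{-z^2/(2s)},\qquad\varphi_{zzz}=-(z/s)\,\varphi_{zz}.$$
Consider a slot that starts at $(z,s)$ and ends with $s'=s-2n-2\ge T/3$ rounds remaining. Taylor expansion about $(z,s')$ gives
$$\mathbb E\varphi(z+\xi,s')-\varphi(z,s)\ \ge\ \frac{n(n-2)}3\,|\varphi_{zzz}(z,s')|\,\mathbf 1_{\text{clean}}-C\big(n^3T^{-3/2}+T^{-1/2}\big).$$
The last error term accounts for the slot being two rounds longer than its variance.

There are at least $cT/n$ central slots. By (12), each has $\mathbb E|\varphi_{zzz}|\ge c/T$, while $|\varphi_{zzz}|\le C/T$ in every slot. After the last slot, a fair step changes $\mathbb E\varphi$ by $O(s^{-3/2})$, and these changes sum to $O(1)$. Summing over the game,
$$V_T^k\ \ge\ \sqrt{\frac{2T}\pi}+cn-C\Big(\frac{kn^2}T+\frac{n^2}{\sqrt T}+\frac{\sqrt T}n+1\Big).$$
Each of the first two terms in the parentheses is at most $\eta n$. The other two are $o(n)$, because $n\ge\eta T^{1/3}-1$. Choosing $\eta$ small and then $T$ large leaves an excess of at least $cn/2$, which is of order $T/k$. ∎
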